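\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\DeclareMathOperator{\vcdim}{VCdim}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}

\title{Bandwidth and VC dimension of group convolutional neural networks}
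\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the VC dimension of a group convolutional neural network depends on the bandwidth of its kernel. On a compact connected Lie group of dimension $D$, the two-parameter family of networks with a fixed kernel of bandwidth $N$ has VC dimension at most $CD\log_2N+O(1)$, where $C$ is an absolute constant. For almost every kernel, it has VC dimension at least $D\log_2N-O(1)$. On a semisimple group such as $SO(3)$, every kernel of bandwidth $N$ yields a VC dimension of order $\log N$, and this property characterizes semisimple groups. The upper bound does not survive discretization: on a group of $n$ planar rotations, bandwidth two already allows a VC dimension of order $\log n$.
\end{abstract}

\noindent
\textbf{Keywords:} Group convolutional neural networks, band-limited kernels, VC dimension, compact Lie groups, zeros of periods

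\noindent
\textbf{Mathematics Subject Classification:} 68T07, 68Q32, 22E30, 14D07, 34C08

\section{Introduction}

Group convolutional neural networks (G-CNNs) build a symmetry of the data into the architecture \cite{CW}. If the symmetry group is continuous, then the kernels are commonly specified by finitely many Fourier coefficients, as in harmonic networks \cite{Wor} and spherical CNNs \cite{CGKW}. The frequency cutoff, or bandwidth, is then a basic design parameter, and one would like to know its price in terms of training samples.

The known estimates are expressed through the number of group elements. Petersen and Sepliarskaia \cite{PS} considered the class $\HH(\K)$ of networks made of a convolution with a fixed kernel $\K$, a ReLU, and average pooling, in which only two biases are trained. On a group with $n$ elements, they found the largest possible VC dimension to be $\log_2n+O(\log\log n)$. On an infinite compact group, they constructed kernels with arbitrarily large VC dimension. Sepliarskaia, Langer, and Schmidt-Hieber \cite{SLS} treated deep networks on discretized groups, with bounds that diverge as the discretization is refined. For a band-limited kernel on a compact Lie group, finiteness of the VC dimension can be deduced from o-minimality \cite{CLR,Las}, but this gives no rate.

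\emph{We show that, on a connected group of dimension $D$, the role of the group size is taken over by $N^D$, where $N$ is the bandwidth.} More precisely, let $\K$ have bandwidth $N\ge2$, and let $r$ be the rank of the convolution with $\K$. Theorems~\ref{thm:upper} and~\ref{thm:lower} state that
\begin{equation}\label{eq:main}
\log_2r-4\log_2(D+1)-1\ \le\ \vcdim(\HH(\K))\ \le\ CD\log_2N+C_G .
\end{equation}
For almost every kernel, the leading terms on the two sides agree up to the absolute factor $C$ (Corollary~\ref{cor:generic}). If the group is semisimple, then \eqref{eq:main} determines the order of the VC dimension for \emph{every} band-limited kernel (Corollary~\ref{cor:semisimple}). We do not determine the best value of $C$. The upper bound cannot be reached by passing to finer and finer finite subgroups, since their VC dimensions may diverge (Proposition~\ref{prop:finite}).

The difficulty in the upper bound is to control how often the pooled responses to two inputs cross as the bias varies. This is a problem about zeros of period integrals, of the same type as the infinitesimal Hilbert sixteenth problem. For integrals over ovals of plane curves, Binyamini, Novikov, and Yakovenko \cite{BNY} gave a doubly exponential bound, and a polynomial bound appears in the recent preprint \cite{Poly}. We claim no priority for polynomial zero bounds as such. We need one for level hypersurfaces in a group of arbitrary dimension, and we prove it below. The proof combines the curvature estimates of Hodge theory \cite{CG,Sch,SS}, the complex Rolle theorem of Voorhoeve \cite{Voo,KY}, and the method of Petrov in the form given by Roitman and Yakovenko \cite{RY}. The lower bound combines Morse theory with a stationarity argument that Blomenhofer and Casarotti \cite{BC} used for secant varieties.

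Section~\ref{sec:model} describes the networks. Section~\ref{sec:main} contains the upper bound, then the lower bound and its consequences, and finally the comparison with finite subgroups.

\section{Band-limited group convolutional neural networks}\label{sec:model}

\subsection{Preliminaries}

Unless stated otherwise, $G\subset O(d)$ is a compact connected Lie group of dimension $D\ge1$, and $\mu$ is its Haar probability measure. Every compact Lie group can be embedded in some $O(d)$. We write $C$ for positive absolute constants and $C_G$ for positive constants that depend only on the embedded group. Both may change from line to line. We set $[m]=\{1,\dots,m\}$.

\begin{definition}[Bandwidth]
Let $\PP_N$ be the space of functions on $G$ given by real polynomials of degree at most $N$ in the matrix entries. A kernel $\K\colon G\to\R$ is \emph{band-limited} if it belongs to some $\PP_N$. The least such $N$ is its \emph{bandwidth}.
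\end{definition}

The spaces $\PP_N$ are invariant under left and right translations. Their union consists of the real matrix coefficients of all finite-dimensional representations. A different embedding changes the bandwidth by at most a constant factor.

\begin{example}
On $SO(2)$, the space $\PP_N$ consists of the trigonometric polynomials of degree at most $N$. On $SO(3)$, it is spanned by the real Wigner functions of degree at most $N$.
\end{example}

\subsection{The G-CNN model}

The inputs are bounded measurable functions $f\colon G\to\R$, and
\[
(f*\K)(g)=\int_Gf(gh^{-1})\K(h)\,d\mu(h)=\int_Gf(h)\K(h^{-1}g)\,d\mu(h).
\]

\begin{definition}[G-CNNs with fixed kernel \cite{PS}]\label{def:model}
The \emph{pooled response} of a bounded measurable function $u\colon G\to\R$ is
\[
\nu_u(c)=\int_G\relu(u(g)+c)\,d\mu(g),\qquad c\in\R.
\]
The class $\HH(\K)$ consists of the maps $f\mapsto\operatorname{sign}(\nu_{f*\K}(c_1)+c_2)$ with $c_1,c_2\in\R$, where $\operatorname{sign}(0)=-1$.
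\end{definition}

The VC dimension of $\HH(\K)$ is the supremum of all $m$ such that the class realizes all $2^m$ labelings of some $m$ inputs. It depends on $\K$ only through the following space.

\begin{definition}[Rank]
Let $V_\K$ be the space of all functions $f*\K$. The \emph{rank} of $\K$ is $\dim V_\K$.
\end{definition}

For $\K\in\PP_N$, the space $V_\K$ is the span of the left translates of $\K$. In particular, $\K\in V_\K\subset\PP_N$.

\begin{remark}
In \cite{PS}, inputs may live on a homogeneous space, such as a sphere, and are lifted to $G$ before the convolution. The results of the convolution again form a left-invariant subspace of $\PP_N$. Theorems~\ref{thm:upper} and~\ref{thm:lower} hold in that setting with the same proofs, if $r$ denotes the dimension of this subspace.
\end{remark}

\section{VC dimension of a G-CNN associated with a compact Lie group}\label{sec:main}

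\subsection{Upper bound on VC dimension}

\begin{theorem}[Upper bound on VC dimension]\label{thm:upper}
Let $N\ge2$ and $\K\in\PP_N$. Then $\vcdim(\HH(\K))\le CD\log_2N+C_G$.
\end{theorem}

\begin{proof}
We use two results from the subsections below. Definition~\ref{def:system} introduces period systems, their sizes, and their branches. Proposition~\ref{prop:period} shows that, for $u\in\PP_N$, the function $t\mapsto\nu_u''(-t)$ is piecewise a branch of a period system of size $Q\le C_GN^{CD}$. Proposition~\ref{prop:zeros} bounds the number of zeros of a real branch by a fixed power of the size.

Let $u,v\in\PP_N$. The direct sum of their period systems has size $2Q$. Hence, after removing at most $2Q$ points from $\R$, the second derivative of $t\mapsto\nu_u(-t)-\nu_v(-t)$ is a real branch on every remaining interval. By Proposition~\ref{prop:zeros} and Rolle's theorem, the difference either vanishes identically on such an interval or has at most $Q^C$ zeros there. So $\R$ splits into at most $Z\le C_GN^{CD}$ intervals, single points included, on each of which $\nu_u-\nu_v$ is positive, negative, or zero throughout.

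Now let $f_1,\dots,f_m$ be shattered, and put $u_i=f_i*\K\in\PP_N$. The common refinement of the partitions for all pairs has at most $m^2Z$ intervals. While $c_1$ stays in one of them, the order of the numbers $\nu_{u_i}(c_1)$ is fixed, so at most $m+1$ labelings occur. Therefore $2^m\le(m+1)^3Z\le C2^{m/2}Z$, and the claim follows.
\end{proof}

\subsubsection{Period systems}

\begin{definition}[Period system]\label{def:system}
Let $Q\ge2$ be an integer. A \emph{period system of size $Q$} consists of a set $\Sigma\subset\C$ with $2\le|\Sigma|\le Q$, a complex local system $\VV$ of rank at most $Q$ on $S=\C\setminus\Sigma$, and a $\C$-linear morphism $\eta$ from $\VV$ to the sheaf of holomorphic functions on $S$. The images of local sections under $\eta$ are called \emph{branches}. We require the following.
\begin{itemize}
\item[(P1)] In a suitable basis, all monodromy matrices of $\VV$ have integer entries.
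\item[(P2)] There is a finite filtration $0=\VV_0\subset\VV_1\subset\dots\subset\VV$ by local subsystems such that every quotient $\EE_l=\VV_l/\VV_{l-1}$ underlies a polarized variation of Hodge structure.
\item[(P3)] In sectors of bounded opening, every branch is $O(|t-\sigma|^{-Q})$ as $t\to\sigma\in\Sigma$, and $O(|t|^Q)$ as $t\to\infty$.
\end{itemize}
\end{definition}

Nothing is assumed about the implied constants in (P3) or about the distances between the points of $\Sigma$. We fix a period system of size $Q$ until the end of Subsection~\ref{sec:zeros}.

Let $\lambda(t)|dt|$ be the complete metric of curvature $-1$ on $S$, and let $\delta(t)=\operatorname{dist}(t,\Sigma)$. Then
\begin{equation}\label{eq:hyp}
\Delta\log\lambda=\lambda^2,\qquad\lambda\le2/\delta,\qquad|\grad\log\lambda|\le4/\delta .
\end{equation}
The second relation is the Schwarz lemma. For the third, let $\varphi$ be a local inverse of a universal covering of $S$ by the unit disc, with $\varphi(t)=0$. It is univalent on the disc $B(t,\delta(t))$, and $\lambda=2|\varphi'|/(1-|\varphi|^2)$. So the gradient at $t$ has length $|\varphi''(t)/\varphi'(t)|$, which is at most $4/\delta(t)$ by Bieberbach's inequality.

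We use (P2) only through the next lemma. It is a form of Simpson's basic estimate; see \cite{SS} for an account with explicit constants. Norms of sections refer to the Hodge metrics.

\begin{lemma}\label{lem:metric}
Let $\mathbb F$ be an exterior power of some $\EE_l$, or the dual of such a power. Let $v\ne0$ be a flat local section of $\mathbb F$, and let $\xi$ be a local section with holomorphic coordinates in a flat frame. Then
\[
|\grad\log\|v\||\le2Q^3\lambda,\qquad\text{and}\qquad\Delta\log\|\xi\|\ge-4Q^6\lambda^2\quad\text{where }\xi\neq0.
\]
\end{lemma}

\begin{proof}
We recall the structure equations of a polarized variation of Hodge structure \cite{Sch,SS}. The flat connection is $\nabla^h+A\,dt+A^*d\bar t$. Here $\nabla^h$ is a metric connection with $[\nabla^h_t,\nabla^h_{\bar t}]=-[A,A^*]$, and the Higgs field $A$ is nilpotent with $\nabla^h_{\bar t}A=0$.

Consider first $\EE_l$, and let $|\cdot|$ be the Hilbert--Schmidt norm. Bochner's formula gives $\Delta\log|A|\ge2|[A,A^*]|^2/|A|^2$ where $A\ne0$. In an orthonormal basis in which $A$ is strictly triangular, the matrix $H=\operatorname{diag}(1,2,\dots)$ satisfies
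\[
|A|^2\le|\tr(H[A,A^*])|\le Q^{3/2}|[A,A^*]|.
\]
Hence $\Delta\log|A|\ge2Q^{-3}|A|^2$, and Ahlfors' lemma yields $|A|\le Q^2\lambda$.

The Higgs field $A_{\mathbb F}$ of $\mathbb F$ therefore has operator norm at most $Q^3\lambda$. The first claim follows from $\nabla^hv=-(A_{\mathbb F}dt+A_{\mathbb F}^*d\bar t)v$. The Chern connection of the flat bundle is $\nabla^h-A_{\mathbb F}dt+A_{\mathbb F}^*d\bar t$. Its curvature $-2[A_{\mathbb F},A_{\mathbb F}^*]$ has operator norm at most $2Q^6\lambda^2$, and Bochner's formula gives the second claim.
\end{proof}

Put $L=500Q^5$. The next lemma makes Borel's proof of the monodromy theorem \cite[Lemma 4.5]{Sch} quantitative by an argument of Dobrowolski \cite{Dob}. It does not use (P3).

\begin{lemma}\label{lem:monodromy}
If $S$ contains an annulus $\{R_1<|t-a|<R_2\}$ with $\log(R_2/R_1)\ge L$, then the eigenvalues of the monodromy $T$ of $\VV$ around this annulus are roots of unity.
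\end{lemma}

\begin{proof}
The middle circle has hyperbolic length at most $2\pi^2/L$ in the annulus, and hence also in $S$. Every eigenvalue $\zeta$ occurs on some $\EE_l$. Applying Lemma~\ref{lem:metric} to an eigenvector gives $|\log|\zeta||\le4\pi^2Q^3/L\le1/(12Q^2)$.

Choose a prime $p$ with $6Q<p\le12Q$. For $k\in[Q]$, the integers $\tr T^{kp}$ and $\tr T^k$ are congruent modulo $p$ and have absolute value at most $3Q$. So they are equal. By Newton's identities, $T^p$ and $T$ have the same eigenvalues. Thus $\zeta\mapsto\zeta^p$ permutes a finite set of nonzero numbers, which must be roots of unity.
\end{proof}

Small loops around the points of $\Sigma$ generate $\pi_1(S)$. Consequently, every monodromy operator of every subquotient of $\VV$ has a determinant of modulus one.

\subsubsection{Zeros of branches}\label{sec:zeros}

For a compact circular arc $\gamma$ and a meromorphic function $F$ without zeros or poles on $\gamma$, let $\Var_\gamma(F)$ be the total variation of $\arg F$ along $\gamma$. It is subadditive under products and quotients. If $F'$ has no zeros on $\gamma$ either, then Voorhoeve's inequality \cite{Voo,KY} takes the form
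\begin{equation}\label{eq:rolle}
\Var_\gamma(F)\le\Var_\gamma(F')+3\pi .
\end{equation}
Indeed, $\Var_\gamma(F)$ is the integral over $\theta\in(0,\pi)$ of the number of zeros of $\operatorname{Im}(e^{-i\theta}F\circ\gamma)$. Rolle's theorem costs one zero for each $\theta$, and the tangent of $\gamma$ turns by at most $2\pi$.

We first count zeros in a disc far from $\Sigma$. The idea is to find one basis of branches whose Wronskians all oscillate little. Inequality \eqref{eq:rolle} then controls every linear combination.

\begin{lemma}\label{lem:disc}
Let $B(a,20\rho)\subset S$, and let $F\not\equiv0$ be a branch on this disc. Then $\Var_\gamma(F)\le Q^C$ for every circular arc $\gamma\subset B(a,\rho)$ that avoids the zeros of $F$. In particular, $F$ has at most $Q^C$ zeros in $B(a,\rho)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Norms of Wronskians.}
By the identity theorem, $\WW_l=\eta(\VV_l)$ is a local system. Let $w_l$ be its rank, and let $w$ be the rank of $\eta(\VV)$. Write $k\in[w]$ as $k=w_{l-1}+j$ with $1\le j\le w_l-w_{l-1}$. Fix a basis $b$ of $\WW_{l-1}$ at a base point and continue it analytically. For flat sections $v_1,\dots,v_j$ of $\EE_l$ with flat lifts $\tilde v_i$ to $\VV_l$, define
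\[
\xi_k(v_1\wedge\dots\wedge v_j)=\Wr(b,\eta\tilde v_1,\dots,\eta\tilde v_j),
\]
where $\Wr$ is the Wronskian. This does not depend on the lifts. It defines a holomorphic section $\xi_k\not\equiv0$ of $(\bigwedge^j\EE_l)^*$, up to a constant factor of modulus one that comes from the monodromy of $b$. Hence $P_k=\|\xi_k\|$ is single-valued on $S$.

By (P3) and Cauchy's estimates, the flat coordinates of $\xi_k$ are $O(|t-\sigma|^{-2Q^2})$ in sectors at $\sigma\in\Sigma$. By Lemma~\ref{lem:metric} and \eqref{eq:hyp}, flat sections have norm $O(|t-\sigma|^{-4Q^3})$ there. Thus $P_k=O(|t-\sigma|^{-5Q^3})$. In the same way, $P_k=O(|t|^{5Q^3})$ at infinity. Following an idea from \cite{CG}, we compensate for the curvature with the hyperbolic metric. Set
\[
\phi_k=\log P_k+\psi,\qquad\psi(t)=4Q^6\log\lambda(t)+9Q^6\sum_{\sigma\in\Sigma}\log|t-\sigma|.
\]
By Lemma~\ref{lem:metric} and \eqref{eq:hyp}, the function $\phi_k$ is subharmonic on $S$ and bounded above near $\Sigma$. So it extends to a subharmonic function on $\C$. At infinity, $\phi_k(t)\le M\log|t|+O(1)$ with $M=10Q^7$.

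\smallskip
\textbf{Step 2: A point where all $P_k$ are large.}
Let $m_k(x)$ be the maximum of $\phi_k$ on $\overline B(a,x)$. This is a convex function of $\log x$, so its slope is at most $M$. Let $\overline\phi_k$ be the mean of $\phi_k$ on the circle $|t-a|=\rho$. The Poisson kernel at half the radius is at least $1/3$, whence
\[
\tfrac13\big(m_k(\rho)-\overline\phi_k\big)\le m_k(\rho)-m_k(\rho/2)\le M\log2 .
\]
It follows that $m_k(9\rho)-\overline\phi_k\le M\log72<5M$. Summing over $k$, we find a set of positive measure of points $t_0$ on the circle with $\sum_k(m_k(9\rho)-\phi_k(t_0))\le5MQ$. We choose one at which none of the Wronskians $\Wr(b)$ vanishes. All summands are nonnegative, and by \eqref{eq:hyp} the oscillation of $\psi$ on $\overline B(a,9\rho)$ is at most $CQ^7$. Therefore
\begin{equation}\label{eq:doubling}
P_k(t)\le\exp(Q^C)\,P_k(t_0)\qquad\text{for all }t\in\overline B(a,9\rho)\text{ and }k\in[w].
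\end{equation}

\smallskip
\textbf{Step 3: Choice of a basis.}
Fix $l$, and let $\mathcal Lf=\Wr(b,f)/\Wr(b)$. The identity
\[
\Wr(b,h_1,\dots,h_j)=\Wr(b)\Wr(\mathcal Lh_1,\dots,\mathcal Lh_j)
\]
shows that $\xi_k(t_0)=\Wr(b)(t_0)\,\ell_1\wedge\dots\wedge\ell_j$, where $\ell_i(v)=(\mathcal L\eta\tilde v)^{(i-1)}(t_0)$. These functionals are independent, since $P_k(t_0)\ne0$. Apply the Gram--Schmidt process to the vectors representing them. We obtain flat sections $v_1,\dots,v_{w_l-w_{l-1}}$, orthonormal at $t_0$, such that
\[
|\xi_k(v_1\wedge\dots\wedge v_j)(t_0)|=P_k(t_0)\qquad\text{for every }j\text{ and }k=w_{l-1}+j.
\]
Put $f_{w_{l-1}+j}=\eta\tilde v_j$. Doing this for all $l$ gives a basis $f_1,\dots,f_w$ of the branches on the disc, whose first $w_l$ members span $\WW_l$. So $W_k=\Wr(f_1,\dots,f_k)$ is a nonzero constant multiple of $\xi_k(v_1\wedge\dots\wedge v_j)$. By \eqref{eq:doubling} and Lemma~\ref{lem:metric},
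\[
|W_k(t)|\le\exp(Q^C)\,|W_k(t_0)|\qquad\text{on }\overline B(t_0,8\rho).
\]
Jensen's formula shows that $W_k$ has at most $Q^C$ zeros $z$ in $\overline B(t_0,4\rho)$, counted with multiplicity. Landau's lemma \cite[\S3.9, Lemma $\alpha$]{Tit} gives
\[
\Big|\frac{W_k'(t)}{W_k(t)}-\sum_z\frac1{t-z}\Big|\le\frac{Q^C}{\rho}\qquad\text{on }B(t_0,2\rho)\supset B(a,\rho).
\]
An arc $\gamma\subset B(a,\rho)$ has length at most $2\pi\rho$, and $\Var_\gamma(t-z)\le2\pi$. Hence $\Var_\gamma(W_k)\le Q^C$ if $\gamma$ avoids the zeros of $W_k$.

\smallskip
\textbf{Step 4: Arbitrary branches.}
Let $W_0=1$, $F_0=F$, and $F_k=\Wr(f_1,\dots,f_k,F)$, so that $F_w\equiv0$. By continuity, we may translate $\gamma$ slightly so that it avoids the zeros of all $W_k$ and of all $F_k\not\equiv0$. The classical identity behind the P\'olya factorization is
\[
(F_{k-1}/W_k)'=W_{k-1}F_k/W_k^2 .
\]
As long as $F_k\not\equiv0$, it implies together with \eqref{eq:rolle} that
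\[
\Var_\gamma(F_{k-1})\le\Var_\gamma(F_k)+\Var_\gamma(W_{k-1})+3\Var_\gamma(W_k)+3\pi .
\]
At the first $k$ with $F_k\equiv0$, the function $F_{k-1}$ is a constant multiple of $W_k$. Adding up gives $\Var_\gamma(F)\le Q^C$. The bound on the zeros follows from the argument principle.
\end{proof}

The number of such discs needed to cover an interval depends on the distances within $\Sigma$. The method of \cite{RY} removes this dependence.

\begin{lemma}\label{lem:annulus}
Let $a\in\R$ and $0<x_1<x_2$, and suppose that $\{e^{-L}x_1<|t-a|<e^Lx_2\}\subset S$. Let $I$ be one of the intervals $a\pm(x_1,x_2)$. A branch $F\not\equiv0$ that is real on $I$ has at most $Q^C$ zeros in $I$.
\end{lemma}

\begin{proof}
Substitute $t=a\pm e^z$. The branches become holomorphic functions on a vertical strip, and the monodromy acts by $(TF)(z)=F(z+2\pi i)$. Its eigenvalues $\zeta_1,\dots,\zeta_w$ on the space of branches, listed with multiplicity, have modulus one by Lemma~\ref{lem:monodromy}. Define branches
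\[
F_0=F,\qquad F_j=\tfrac1{2i}\big(\bar\zeta_jT-\zeta_jT^{-1}\big)F_{j-1}.
\]
The $j$-th operator contains the factor $T-\zeta_j$, so $F_w\equiv0$ by the Cayley--Hamilton theorem. By induction and Schwarz reflection,
\begin{equation}\label{eq:petrov}
F_j(z)=\operatorname{Im}\big(\bar\zeta_jF_{j-1}(z+2\pi i)\big)\qquad\text{for real }z .
\end{equation}

Consider a rectangle $[z_1,z_2]+i[-2\pi,2\pi]$ with $\log x_1<z_1<z_2<\log x_2$, such that no $F_j\not\equiv0$ vanishes on its vertical sides. We can take $z_1,z_2$ arbitrarily close to the endpoints. Let $Z_j$ be the number of distinct zeros of $F_j$ in $[z_1,z_2]$, with $Z_j=0$ if $F_j\equiv0$.

We apply the argument principle to $F_{j-1}\not\equiv0$. Zeros on the horizontal sides are bypassed along small half circles inside the rectangle, which contribute negative increments. By \eqref{eq:petrov}, the straight parts of the upper side contribute at most $\pi(Z_j+1)$. By symmetry, so do those of the lower side. Each vertical side corresponds to a circle $|t-a|=x$ traversed twice, and $\delta\ge x/2$ on this circle. So it splits into $C$ arcs to which Lemma~\ref{lem:disc} applies. Altogether $Z_{j-1}\le Z_j+Q^C$, and summation over $j$ proves the claim.
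\end{proof}

\begin{proposition}\label{prop:zeros}
Let $I\subset\R\setminus\Sigma$ be an interval. A branch $F\not\equiv0$ that is real on $I$ has at most $Q^C$ zeros in $I$.
\end{proposition}

\begin{proof}
For $t\in I$, let $a$ be a point of $\operatorname{Re}\Sigma$ nearest to $t$, and put $x=|t-a|$. Then $x\le\delta(t)$. After removing at most $2Q$ points, $I$ splits into at most $2Q$ intervals on which $a$ and the sign of $t-a$ are constant. Fix one of them.

For each $\sigma\in\Sigma\setminus\{a\}$, the part on which $|\log x-\log|\sigma-a||\le L$ is covered by $CL$ discs $B(t,x/20)$ centered in that part. Lemma~\ref{lem:disc} applies to these discs. What remains consists of at most $Q+1$ intervals, and Lemma~\ref{lem:annulus} applies to all their relatively compact subintervals.
\end{proof}

\subsubsection{Pooled responses as periods}

\begin{proposition}\label{prop:period}
Let $N\ge2$ and $u\in\PP_N$. There is a period system of size at most $C_GN^{CD}$ such that $t\mapsto\nu_u''(-t)$ is a branch on every component of $\R\setminus\Sigma$.
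\end{proposition}

\begin{proof}
If $u$ is constant, take $\VV=0$ and $\Sigma=\{u,u+1\}$. Assume from now on that $u$ is not constant.

\smallskip
\textbf{Step 1: The system.}
The Zariski closure $X$ of $G$ in $\C^{d\times d}$ is the complexification of $G$. It is a smooth irreducible affine variety of dimension $D$. By a generic linear projection, we realize it once and for all as a closed subvariety of $\C^{2D+1}$. In these coordinates, $u$ is given by a polynomial of degree at most $C_GN$. Put $X_t=\{x\in X:u(x)=t\}$.

Jelonek and Kurdyka \cite{JK} proved that a nonconstant polynomial of degree $n$ on such a variety is a locally trivial fibration outside a set of at most $C_Xn^{\dim X}$ values, which includes the critical values. Let $\Sigma$ be this set for $u$, enlarged to at least two points. The groups $H_{D-1}(X_t,\C)$ form a local system $\VV$ on $S$ that satisfies (P1). A subset of $\R^k$ defined by equations of degree at most $n$ has total Betti number at most $n(2n-1)^{k-1}$ \cite{Mil}. So $\VV$ has rank at most $C_GN^{4D+2}$.

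Orient $G$, and let $\omega$ be the invariant algebraic $D$-form on $X$ that restricts to $\mu$. The Gelfand--Leray form $\omega/du$ is an algebraic form of top degree on $X_t$, and hence closed. For a flat family of classes $\gamma(t)$, set
\[
\eta(\gamma)(t)=\int_{\gamma(t)}\omega/du .
\]
This is holomorphic in $t$ by Leray's residue formula.

Every critical point of $u$ on $G$ is also critical on $X$. Over a component of $\R\setminus\Sigma$, the oriented compact manifolds $G\cap X_t$ therefore form a continuous family of cycles, that is, a flat section of $\VV$. By the coarea formula, its image under $\eta$ is the density of the distribution of $u$ under $\mu$. Since $\nu_u'(c)=\mu\{u>-c\}$, this density is $\nu_u''(-t)$.

\smallskip
\textbf{Step 2: Property (P2).}
Over the complement $S'$ of a finite subset of $S$, the family has a smooth projective compactification whose boundary is a relative normal crossing divisor. Its cohomology is then a graded-polarizable variation of mixed Hodge structure \cite{SZ}. After dualizing, the weight filtration gives (P2) over $S'$. The monodromy around the points of $S\setminus S'$ is trivial, so the filtration extends to $S$. A polarized variation of Hodge structure extends across a puncture with trivial monodromy \cite[Corollary 4.11]{Sch}. Thus (P2) holds on $S$, and no bound on $|S\setminus S'|$ is needed.

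\smallskip
\textbf{Step 3: Property (P3).}
Fix $\sigma\in\Sigma\cup\{\infty\}$, with local coordinate $\tau=t-\sigma$ or $\tau=1/t$. By the regularity theorem for the Gauss--Manin connection \cite{Del}, every branch is near $\sigma$ a finite sum of terms $\tau^\alpha(\log\tau)^jh(\tau)$ with $h$ meromorphic at $0$. By Lemma~\ref{lem:monodromy}, the exponents $\alpha$ are rational. A nonzero branch thus has a single leading term, and it has the same order of growth on all rays. It suffices to estimate it at the points $t(s)$ with $\tau=1/s$, as $s\to+\infty$. The implied constants below may depend on $u$ and on the branch, since only the exponents matter.

Let $\partial_1,\dots,\partial_D$ be a basis of the left-invariant holomorphic vector fields on $X$. The function $q=\sum_i|\partial_iu|^2$ is positive on $X_t$ for $t\in S$. Consider the sets
\begin{align*}
A_1&=\{(s,R):R\text{ is a critical value of }|x|^2\text{ on }X_{t(s)}\},\\
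A_2&=\{(s,R,y):yq(x)=1\text{ for some }x\in X_{t(s)}\text{ with }|x|^2\le R\}.
\end{align*}
Here a point is critical if the vectors $(\partial_iu)_i$ and $(\partial_i|x|^2)_i$ are linearly dependent. Both sets arise by eliminating $4D+2$ real variables from polynomial conditions of degree at most $C_GN$. Eliminating one block of $k$ variables from conditions of degree $n\geq 2$ produces conditions of degree at most $n^{Ck}$ \cite[Theorem 14.16]{BPR}. So $A_1$ and $A_2$ are described by polynomials of degree at most some integer $\kappa\le C_GN^{CD}$.

If a subset of $\R^2$ is described by polynomials of degree at most $n$ and has bounded fibers over all large $s$, then the suprema of the nonempty fibers are $O(s^n)$. Indeed, each supremum is a root of a defining polynomial that does not vanish identically on the line over $s$, and Cauchy's root bound applies.

For large $s$, the fibers of $A_1$ are finite by the semialgebraic Sard theorem, so they lie below $s^{\kappa+1}$. By Morse theory,
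\[
Y_s=X_{t(s)}\cap\{|x|^2\le s^{\kappa+1}\}
\]
is then a deformation retract of $X_{t(s)}$. As $Y_s$ is compact, substituting $R=s^{\kappa+1}$ in $A_2$ shows that $1/q=O(s^{\kappa(\kappa+1)})$ on $Y_s$. The form $\omega/du$ is obtained by contracting $\omega$ with $q^{-1}\sum_i\overline{\partial_iu}\,\partial_i$. Its Euclidean norm on $Y_s$ is therefore at most
\[
C_G(1+|x|)^{C_G}q^{-1/2}=O(s^{C_G\kappa^2}).
\]

By Hardt's theorem \cite[Chapter 9]{BPR}, the family of pairs $(X_{t(s)},Y_s)$ is semialgebraically trivial over some half-line $s\ge s_0$. So every flat family of classes is represented by the images in $Y_s$ of one cycle in a semialgebraic triangulation of $Y_{s_0}$. The images of a simplex form a semialgebraic family. Hence a generic affine subspace of complementary dimension meets them in a number of points bounded independently of $s$. By the Cauchy--Crofton formula, their $(D-1)$-dimensional volumes are $O(s^{(\kappa+1)D})$. Integrating over these cycles shows that every branch is $O(s^{C_G\kappa^2})$. This proves (P3) with an exponent at most $C_GN^{CD}$.
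\end{proof}

\subsection{Lower bound on VC dimension}

The lower bounds of \cite{PS} concern specially constructed kernels. The next bound applies to every band-limited kernel.

\begin{theorem}[Lower bound on VC dimension]\label{thm:lower}
Let $\K\ne0$ be a band-limited kernel of rank $r$. Then $\vcdim(\HH(\K))\ge\log_2r-4\log_2(D+1)-1$.
\end{theorem}

\begin{proof}
We may assume $r>(D+1)^4$. Lemma~\ref{lem:thresholds} below provides a nonconstant $u\in V_\K$ and thresholds $t_1,\dots,t_R$, with $R\ge r/(D+1)^4$, such that the functionals
\[
\Lambda_t(w)=\int_{\{u>t\}}w\,d\mu,\qquad t=t_1,\dots,t_R,
\]
are linearly independent on $V_\K$. Since $u$ is analytic and $G$ is connected, the level sets of $u$ are null sets. Dominated convergence gives
\begin{equation}\label{eq:linearize}
\nu_{u+\varepsilon w}(-t)-\nu_u(-t)=\varepsilon\Lambda_t(w)+o(\varepsilon).
\end{equation}
Let $m=\lfloor\log_2R\rfloor$. By independence, there are $w_1,\dots,w_m\in V_\K$ such that the vectors $(\Lambda_{t_j}(w_i))_{i\in[m]}$, $j\in[2^m]$, run through $\{-1,1\}^m$. Take inputs with $f_i*\K=u+\varepsilon w_i$ for a small $\varepsilon>0$. By \eqref{eq:linearize}, the biases $c_1=-t_j$ and $c_2=-\nu_u(-t_j)$ produce the $j$-th labeling.
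\end{proof}

Before proving the lemma, we combine the two theorems.

\begin{corollary}\label{cor:generic}
Let $N\ge2$. For Lebesgue almost every $\K\in\PP_N$,
\[
D\log_2N-C_G\le\vcdim(\HH(\K))\le CD\log_2N+C_G .
\]
\end{corollary}

\begin{proof}
By the Peter--Weyl theorem, $\PP_N$ is an algebra with unit under convolution. The determinant of $f\mapsto f*\K$ on $\PP_N$ is thus a nonzero polynomial in $\K$, and $V_\K=\PP_N$ outside its zero set. Some $D$ matrix entries are local coordinates on $G$, so $\dim\PP_N\ge\binom{N+D}{D}\ge N^D/D!$. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\begin{corollary}\label{cor:semisimple}
If $G$ is semisimple, then every kernel $\K$ of bandwidth $N\ge2$ satisfies
\[
\log_2N-C_G\le\vcdim(\HH(\K))\le CD\log_2N+C_G .
\]
If $G$ is not semisimple, then there are kernels of arbitrarily large bandwidth that all have the same finite VC dimension.
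\end{corollary}

\begin{proof}
Let $G$ be semisimple, and let $r$ be the rank of $\K$. It suffices to show that $N\le C_Gr$. By Gordan's lemma, the monoid of dominant weights of $G$ has finitely many nonzero generators $\varpi_i$. The irreducible representation with highest weight $\varpi=\sum_in_i\varpi_i$ occurs in a tensor product of $\sum_in_i$ representations belonging to these generators. Its matrix coefficients therefore have degree at most $C_G\sum_in_i$.

By semisimplicity, each $\varpi_i$ pairs to at least one with some simple coroot. There are at most $D$ simple coroots, so one of them satisfies $\langle\varpi,\alpha^\vee\rangle\ge D^{-1}\sum_in_i$. The $\alpha$-string through $\varpi$ shows that the representation has at least this dimension. Finally, $\K$ is a matrix coefficient of the $r$-dimensional representation $V_\K^*$, whose irreducible constituents have dimension at most $r$. Hence $N\le C_Gr$.

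If $G$ is not semisimple, then there is a surjective continuous homomorphism $\chi\colon G\to U(1)$. The kernels $\K_k=\operatorname{Re}\chi^k$, $k\ge1$, are linearly independent, so their bandwidths are unbounded. We have $V_{\K_k}=\{\operatorname{Re}(z\chi^k):z\in\C\}$, and $\chi^k$ is uniformly distributed on $U(1)$. So the VC dimension does not depend on $k$. It is finite by Theorem~\ref{thm:upper}.
\end{proof}

On a semisimple group, the proof shows that the VC dimension also has the order of $\log r$. On the circle, it can be much larger.

\begin{example}
On $SO(2)$, the kernel $\K(x)=\sum_{j=0}^m\cos(2^jx)$ has rank $2m+2$ and bandwidth $2^m$. For $u=\cos x$ and $t=\cos\theta$, we have $\Lambda_t(\cos(2^jx))=\sin(2^j\theta)/(2^j\pi)$. As $\theta$ runs through $(0,\pi)$, these numbers take all sign patterns for $j\in[m]$. By \eqref{eq:linearize}, the VC dimension is at least $m$, and by Theorem~\ref{thm:upper} it is $O(m)$.
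\end{example}

\subsubsection{Independent translates of a subspace}

The next lemma adapts the stationarity argument of \cite{BC} to representations that need not be irreducible.

\begin{lemma}\label{lem:translates}
Let $E$ be a real representation of $G$ of dimension $r$. Let $J\subset E$ be a subspace of dimension $p$ whose translates span $E$, and assume $r>p^2$. Then there are an invariant subspace $E_0\ne E$ and at least $r/p^2$ translates of $J$ whose images in $E/E_0$ form a direct sum.
\end{lemma}

\begin{proof}
Let $d_k$ be the largest dimension of a sum of $k$ translates of $J$, and put $a_k=d_k-d_{k-1}$. Let $g_1,g_2,\dots$ be independent random elements with law $\mu$, and write $J_I=\sum_{i\in I}g_iJ$. Since $G$ is connected and minors are analytic, almost surely $\dim J_I=d_{|I|}$ for all finite $I$. Hence
\begin{equation}\label{eq:intersection}
\dim(g_iJ\cap J_I)=p-a_{|I|+1}\qquad\text{for }i\notin I .
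\end{equation}
So the sequence $(a_k)$ is nonincreasing. Its terms lie in $\{0,\dots,p\}$ and sum to $r$. As $1+\dots+p\le p^2$, there are $k\ge0$, $a\ge1$, and $R\ge r/p^2>1$ with
\[
a_{k+1}=\dots=a_{k+R}=a.
\]

Let $|I|=k$ and $i\notin I$. By \eqref{eq:intersection} and $a_{k+1}=a_{k+2}$, the space $g_iJ\cap J_I$ is unchanged when an index other than $i$ is added to $I$. It is therefore unchanged when one index of $I$ is exchanged, and so it does not depend on $I$. For two disjoint choices of $I$, the random subspaces $J\cap g_i^{-1}J_I$ are independent and almost surely equal. Thus they almost surely equal a fixed subspace $J_0$ of dimension $p-a$. Their law does not depend on $i$, so neither does $J_0$.

It follows that $g_iJ_0\subset J_{[k]}$ for all $i>k$. These $g_i$ are almost surely dense in $G$. So the invariant subspace $E_0$ generated by $J_0$ lies in $J_{[k]}$. The image of every translate of $J$ in $E/E_0$ has dimension at most $a$. The images of $g_{k+1}J,\dots,g_{k+R}J$ span a space of dimension $Ra$ even in the further quotient $E/J_{[k]}$. Hence $E_0\neq E$, and their sum in $E/E_0$ is direct.
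\end{proof}

\subsubsection{Construction of independent thresholds}

\begin{lemma}\label{lem:thresholds}
Let $V\subset\PP_N$ be a left-invariant space of dimension $r>(D+1)^4$. There is a nonconstant $u\in V$ such that the functionals $\Lambda_t$, $t\in\R$, span a subspace of $V^*$ of dimension at least $r/(D+1)^4$.
\end{lemma}

\begin{proof}
Let $J\subset V^*$ be spanned by the derivatives of order at most two at the identity, including evaluation. Then $\dim J\le\binom{D+2}2\le(D+1)^2$. The translates of $J$ are the corresponding spaces at the other points of $G$, and they span $V^*$. Apply Lemma~\ref{lem:translates}, and let $V'\ne0$ be the annihilator of $E_0$ in $V$. We obtain points $g_1,\dots,g_R$, with $R\ge r/(D+1)^4>1$, that have the following property. For any $u_1,\dots,u_R\in V'$, some $u\in V'$ agrees with $u_j$ to second order at $g_j$ for every $j$.

Equip $V'$ with the $L^2$ inner product, and define $\Phi\colon G\to V'$ by $\langle w,\Phi(g)\rangle=w(g)$. Since $V'$ is nonzero and invariant, $\Phi$ does not vanish. The vectors $\Phi(g_j)$ are therefore linearly independent. The image $\mathcal M=\Phi(G)$ is an orbit of an orthogonal representation. So it is a compact connected submanifold of a sphere centered at $0$, of some dimension $n\ge1$. The map $\Phi$ is a submersion onto $\mathcal M$ and carries $\mu$ to a smooth positive density. We regard the elements of $V'$ as height functions on $\mathcal M$.

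On $\mathcal M$, the height function $\langle\Phi(g_j),x\rangle$ differs from $-\frac12|x-\Phi(g_j)|^2$ by a constant. So it has a nondegenerate maximum at $\Phi(g_j)$. By the interpolation property, some $u\in V'$ has a nondegenerate local maximum at every $\Phi(g_j)$.

Morse functions are dense among the height functions, by Sard's theorem. Near a Morse function, each critical value depends smoothly on $u$, and its gradient is the corresponding critical point. Hence a further small perturbation makes the critical values distinct. Nondegenerate maxima and linear independence persist under small perturbations. We may thus assume that $u$ is a Morse function with distinct critical values and with linearly independent local maxima $x_1,\dots,x_R\in\mathcal M$.

Suppose that $w\in V'$ satisfies $\Lambda_t(w)=0$ for all $t$. Fix $j$ and put $s=u(x_j)$. Let $\varphi$ be a smooth cutoff that equals one near $x_j$ and is supported in a Morse chart. The function $u$ has no critical point of value $s$ on the support of $1-\varphi$. So $\int_{\{u>t\}}(1-\varphi)w\,d\mu$ is smooth in $t$ near $s$, and so is its negative $\int_{\{u>t\}}\varphi w\,d\mu$. The latter vanishes for $t\ge s$, and hence vanishes to infinite order at $s$. On the other hand, by the Morse lemma it equals
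\[
\big(\beta\,w(x_j)+o(1)\big)(s-t)^{n/2}\qquad\text{as }t\uparrow s,
\]
with some $\beta>0$. Thus $w(x_j)=0$ for all $j$. The common kernel of the $\Lambda_t$ in $V'$ therefore has codimension at least $R$, which proves the lemma.
\end{proof}

\subsection{Comparison with finite subgroups}

Definition~\ref{def:model} also makes sense for finite groups. Let $G_n\subset SO(2)$ be the group of rotations by multiples of $h=2\pi/n$. On $SO(2)$, the kernel $\K(x)=1+\cos x+\cos2x$ has finite VC dimension by Theorem~\ref{thm:upper}. Its restriction to $G_n$, however, reaches the upper bound of \cite{PS} up to a constant factor.

\begin{proposition}\label{prop:finite}
For this kernel and even $n\ge6$, we have $\vcdim(\HH(\K|_{G_n}))\ge\frac16\log_2n-C$.
\end{proposition}

\begin{proof}
The restriction to $G_n$ of every trigonometric polynomial of degree at most two has the form $f*\K|_{G_n}$. For $0\le\theta\le1/4$, put
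\[
u_\theta(x)=\sin x\,\Big(a-a\theta\cos x+\frac{4(1-a)}\pi\sin x\Big),\qquad a=\frac1{1-\theta^2}.
\]
The second factor is at least $1/2$. Moreover, $\int_0^\pi u_\theta\,dx=2$, $u_\theta'(0)=1/(1+\theta)$, and $u_\theta'(\pi)=-1/(1-\theta)$. For small $t\ge0$, the set $\{u_\theta>t\}$ is thus an interval $(\alpha,\beta)$ with
\[
\alpha=(1+\theta)t+O(t^2),\qquad\beta=\pi-(1-\theta)t+O(t^2).
\]
All error terms are uniform in $\theta$. It follows that $\int_\alpha^\beta(u_\theta-t)\,dx=2-\pi t+t^2+O(t^3)$.

Let $B_2$ be the $1$-periodic function equal to $y^2-y+1/6$ on $[0,1]$. The Euler--Maclaurin formula gives, for the pooled response on $G_n$,
\[
2\pi\nu_{u_\theta}(-t)=\int_\alpha^\beta(u_\theta-t)\,dx+\frac{h^2}2\Big[B_2(x/h)\,u_\theta'(x)\Big]_{x=\alpha}^{x=\beta}+O(h^3).
\]
Take $t=kh$ with an integer $k\ge0$. Since $n$ is even, both $\alpha/h$ and $\beta/h$ equal $k\theta+O(k^2h)$ modulo one. Therefore
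\[
2\pi\nu_{u_\theta}(-t)=2-\pi t+t^2-ah^2B_2(k\theta)+O\big((k+1)^3h^3\big).
\]

Let $\theta_i=4^{-i}$ for $i\in[m]$. Given $I\subset[m]$, choose $k=2\sum_{i\in I}4^{i-1}<4^m$. If $i\in I$, then the fractional part of $k\theta_i$ lies in $[1/2,2/3)$, where $B_2\le-1/18$. Otherwise it lies in $[0,1/6)$, where $B_2\ge1/36$. Suppose that $64^mh$ is below a suitable absolute constant. Then the biases $c_1=-t$ and $c_2=-(2-\pi t+t^2)/(2\pi)$ give $u_{\theta_i}$ the label $+1$ exactly when $i\in I$. This allows $m\ge\frac16\log_2n-C$.
\end{proof}

\end{document}
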